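\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diag}{diag}
\newcommand{\dd}{\mathsf d}
\newcommand{\mm}{\mathfrak m}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathcal G}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Mid}{\mathrm{Mid}}
\title{The dimension of optimal transport plans under a lower Ricci curvature bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
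On an $\RCD(K,N)$ space, the support of every optimal plan for the $1$-Wasserstein distance has Hausdorff dimension at most $2+\frac{1+\sqrt2}{2}(N-1)$. The constant $\frac{1+\sqrt2}{2}$ cannot be lowered, so the Euclidean bound $N+1$ fails under a lower Ricci curvature bound. The same constant is sharp for the $2$-Wasserstein distance.
\end{abstract}

\section{Introduction}

Let $\mu,\nu$ be probability measures with finite $p$-th moments on a metric space $(X,\dd)$. A measure $\pi$ on $X\times X$ with marginals $\mu,\nu$ is a \emph{$\mathcal W_p$-optimal plan} if it minimizes
$$\int_{X\times X}\dd(x,y)^p\,d\pi(x,y)$$
among all such measures. Optimality forces $\pi$ onto a thin subset of $X\times X$, whatever the marginals are. In $\R^n$, the support of a $\mathcal W_2$-optimal plan lies in an $n$-dimensional Lipschitz graph. This goes back to Minty, and McCann, Pass and Warren \cite{MPW} extended it to nondegenerate smooth costs. For $\mathcal W_1$, Ng \cite{Ng} recently proved that the support is $(n+1)$-rectifiable. That proof uses the Lipschitz dependence of a transport ray on an interior point, and then follows the ray to its ends.

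Ray directions have the same Lipschitz property on a smooth Riemannian manifold \cite{FM}, but the usual estimates involve more than the Ricci curvature. Much of the geometric use of optimal transport takes place under a lower Ricci bound alone, that is, on $\RCD(K,N)$ spaces. Optimal maps from absolutely continuous measures exist there \cite{GRS,Cav}, and the work of Colding and Naber \cite{CN} and of Deng \cite{Deng} controls the geometry along the interior of a geodesic. Those estimates degenerate at the endpoints, which are the points that a plan records. To our knowledge, no bound on the dimension of the support of a general plan was known beyond the trivial $2N$, and no example was known to exceed $N+1$.

We determine the largest possible dimension up to an additive constant. Throughout,
$$\sigma:=\frac{1+\sqrt2}{2}=1.207\ldots$$
Fix $K<0$, and let $\mathcal D(N)$ be the supremum of the Hausdorff dimensions of the supports of $\mathcal W_1$-optimal plans on $\RCD(K,N)$ spaces. Theorems \ref{support} and \ref{sharp} give
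\begin{equation}\label{headline}
\sigma(N-1)-5\ \le\ \mathcal D(N)\ \le\ \sigma(N-1)+2 .
\end{equation}
For $\mathcal W_2$ the same lower bound holds, and the upper bound is $\sigma N$. In particular the support theorems of \cite{MPW,Ng} fail on $\RCD$ spaces. For instance, there is a compact $\RCD(-1,21)$ space with a pair of measures whose unique optimal plan has a support of dimension greater than $22.4$.

Behind (\ref{headline}) is an exact result, Theorem \ref{endpoints}. Take a family of transport rays between two level sets of a $1$-Lipschitz function. If their midpoints form a set of box dimension $k$, then their pairs of endpoints form a set of dimension at most
\begin{equation}\label{formula}
\frac k2+\sqrt{\frac{k(N-1)}2}.
\end{equation}
This is optimal for every even $k\ge2$ and every $N\ge k+3$.

The following heuristic explains the formula; it is not used in the proofs. Suppose that the $N-1$ normal Jacobi fields of a ray behave like $r^{1/2-\omega_i}$ at distance $r$ from an endpoint. The Ricci bound then says that $\sum\omega_i^2\le (N-1)/4$, and the $i$-th direction contributes dimension $\frac12+\omega_i$ at that endpoint. The best strategy spends the whole allowance on $k/2$ of the available directions at one end, and on the other $k/2$ at the other end. This gives (\ref{formula}).

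For the upper bound we move a heat kernel of varying width along each ray and compare it with a diffusion that does not depend on the ray. Smoothing distance functions by the heat flow along a geodesic is an idea of Colding and Naber \cite{CN}, and the comparison is a logarithmic Harnack inequality in the spirit of Wang \cite{Wang}. The examples start from the singular warped products of Pan and Wei \cite{PW,DHPW}, into which we insert infinitely many small horseshoes. The resulting transverse curvature is repaired by a simultaneous change of conformal factor and weight, a device used in another form in \cite{CMT}.

Section 2 collects notation and the facts that we quote. Section 3 contains the upper bounds, and Section 4 the examples. Section 5 lists what remains open.

\section{Preliminaries}

In Sections 2 and 3, $(X,\dd,\mm)$ is an $\RCD(K,N)$ space of full support with $1<N<\infty$. We may assume $K<0$. Geodesics are minimizing, have constant speed and are defined on $[0,1]$. We give $X\times X$ the maximum metric, and write $\cov(A,\delta)$ for the least number of closed $\delta$-balls covering $A$. We fix $o\in X$ and $R\ge1$. In these two sections, constants $C$ depend only on $K,N,R$ and on the parameter $\theta$ introduced below.

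\begin{definition}
The \textbf{stretch set} of a $1$-Lipschitz function $u:X\to\R$ is the closed set
$$\mathbf\Gamma(u):=\{(x,y):|u(x)-u(y)|=\dd(x,y)\}.$$
\end{definition}

\begin{definition}
For a set $\G$ of geodesics contained in $B(o,R)$, put
$$\End(\G):=\{(\gamma_0,\gamma_1):\gamma\in\G\},\qquad \Mid(\G):=\{\gamma_{1/2}:\gamma\in\G\}.$$
We call $\G$ a \textbf{level family} if there are a $1$-Lipschitz function $u$ and a number $\ell\ge1/R$ such that $u(\gamma_0)=0$ and $u(\gamma_1)=\dd(\gamma_0,\gamma_1)=\ell$ for all $\gamma\in\G$. We call $\G$ a \textbf{monotone family} if $\End(\G)$ is $\dd^2$-cyclically monotone.
\end{definition}

Let $P_\tau$ be the heat semigroup and $p_\tau$ its kernel. Let $\mathcal A$ be the space of sums of a constant and a function in $W^{1,2}\cap L^\infty$. We use four known facts.

\medskip\noindent\textbf{(F1) Volume comparison} \cite{Sturm}. For $0<\rho\le\rho'\le4R$ we have $\mm(B(x,\rho))\ge C^{-1}(\rho/\rho')^N\mm(B(x,\rho'))$. Consequently a ball of radius $\rho'$ is covered by $C(\rho'/\rho)^N$ balls of radius $\rho$. If $E\subset B(x,2R)$ is Borel, the points $\gamma_t$ of the geodesics from $x$ to $E$ form a set of measure at least $(1-C(1-t))\,\mm(E)$.

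\medskip\noindent\textbf{(F2) Heat kernel bounds} \cite{JLZ}. For $\tau\le2$,
$$C^{-1}e^{-\dd(x,y)^2/3\tau}\le \mm(B(x,\sqrt\tau))\,p_\tau(x,y)\le Ce^{-\dd(x,y)^2/5\tau}.$$
Hence $p_\tau(x,\cdot)\le Cp_{2\tau}(x',\cdot)$ whenever $\dd(x,x')\le\sqrt\tau\le1$. By the accompanying gradient bound and the semigroup property, the map $(\tau,x)\mapsto p_\tau(x,\cdot)$ is locally Lipschitz into $L^2(\mm)$, and $\partial_\tau p_\tau(x,\cdot)=\Delta p_\tau(x,\cdot)$ is continuous into $L^2(\mm)$.

\medskip\noindent\textbf{(F3) Second moments.} For $\dd(x,y)\le2R$ and $\tau\le1$,
$$P_\tau\big(\dd(y,\cdot)^2\big)(x)\le \dd(x,y)^2+C\tau .$$
This is the Wasserstein expansion bound of \cite[Theorem 3]{EKS} for two Dirac masses, with one of the two times sent to zero.

\medskip\noindent\textbf{(F4) Gradient estimates.} For $h\in\mathcal A$, at every point of $X$,
\begin{align}
(\lip P_\tau h)^2+\frac{2\tau}N(\partial_\tau P_\tau h)^2&\le e^{2|K|\tau}P_\tau|\nabla h|^2,\label{BL}\\
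2\tau e^{-2|K|\tau}(\lip P_\tau h)^2&\le P_\tau(h^2)-(P_\tau h)^2,\label{RP}
\end{align}
where $\lip$ denotes the slope. These are the Bakry--Ledoux estimate \cite[Theorem 4]{EKS} and the reverse Poincar\'e inequality \cite[Corollary 2.3]{AGS}.

\begin{remark}
The inequalities in (F4) are usually stated almost everywhere, for the weak gradient. All their other terms are continuous by (F2). A continuous upper bound for the weak gradient bounds the slope everywhere \cite{AGS}, which gives the form above.
\end{remark}

\section{Main Theorems}

\begin{theorem}[Support theorem]\label{support}
Let $X$ be an $\RCD(K,N)$ space.
\begin{enumerate}
\item[(a)] The stretch set of every $1$-Lipschitz function has Hausdorff dimension at most $2+\sigma(N-1)$. So does the support of every $\mathcal W_1$-optimal plan.
\item[(b)] The support of every $\mathcal W_2$-optimal plan has Hausdorff dimension at most $\sigma N$.
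\end{enumerate}
\end{theorem}

\begin{theorem}[Dimension of the endpoints]\label{endpoints}
If $\G$ is a level family and $\Mid(\G)$ has upper box dimension at most $k$, then $\End(\G)$ has upper box dimension at most $k/2+\sqrt{k(N-1)/2}$.
\end{theorem}

Both theorems come from one covering estimate.

\begin{theorem}[Covering estimate]\label{cover}
Let $\G$ be a level family and $N'=N-1$, or a monotone family and $N'=N$. For all $\theta>0$ and $0<\delta<1/2$,
$$\cov(\End(\G),\delta)\le e^{C\sqrt{\log(1/\delta)}}\ \delta^{-N'/4\theta}\ \cov\big(\Mid(\G),\delta^{(1+\theta)/2}\big).$$
\end{theorem}

The lemmas of this section are stated where they are needed and proved at its end.

\begin{proof}[Proof of Theorems \ref{support} and \ref{endpoints} from Theorem \ref{cover}]
If $\Mid(\G)$ has upper box dimension at most $k$, then $\End(\G)$ has upper box dimension at most
\begin{equation}\label{opt}
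\inf_{\theta>0}\Big(\frac{k(1+\theta)}2+\frac{N'}{4\theta}\Big)=\frac k2+\sqrt{\frac{kN'}2}.
\end{equation}
This proves Theorem \ref{endpoints}. For $k=N'$ the infimum is $\sigma N'$, attained at $\theta=1/\sqrt2$. The support of a $\mathcal W_2$-optimal plan is $\dd^2$-cyclically monotone \cite[Theorem 5.10]{Villani}, and bounded subsets of $X$ have upper box dimension at most $N$ by (F1). Letting $R\to\infty$ gives Theorem \ref{support}(b).

For (a) we use the following bound.

\begin{lemma}\label{mid}
Every level family satisfies $\cov(\Mid(\G),\rho)\le C\rho^{1-N}$ for $0<\rho\le1$.
\end{lemma}

Consider the pairs in $\mathbf\Gamma(u)\cap B(o,R/3)^2$ at distance at least $2/R$, and let $\delta<1/(2R)$. Join each pair by a geodesic. Trim it by at most $\delta$ at each end, so that $u$ takes values in $\delta\Z$ at the new endpoints. The trimmed geodesics fall into at most $C\delta^{-2}$ level families, each for a function $\pm u+\text{const}$. By Theorem \ref{cover} and Lemma \ref{mid}, our pairs are covered by
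$$e^{C\sqrt{\log(1/\delta)}}\,\delta^{-2-\sigma(N-1)}$$
balls of radius $2\delta$. As $R\to\infty$ these pairs exhaust $\mathbf\Gamma(u)$ except for the diagonal, whose dimension is at most $N$. This bounds $\dim_H\mathbf\Gamma(u)$. By Kantorovich duality, a $\mathcal W_1$-optimal plan is supported in some $\mathbf\Gamma(u)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cover}]
We may assume that $\delta$ is small. Put $\Lambda=\log(1/\delta)$. For $s\in[0,\sqrt\Lambda]$ and $r\in[\delta,1/2]$ define
$$\tau(r)=\tau_s(r):=e^{-s}\delta^{1+\theta}r^{1-\theta},\qquad D(r):=\theta\,\frac{\tau(r)}r .$$
These satisfy
\begin{equation}\label{tau}
\tau'+D=\frac\tau r,\qquad \tau\le r^2(\delta/r)^{1+\theta}\le r^2 .
\end{equation}

It suffices to prove
\begin{equation}\label{goal}
\#\G\le e^{C\sqrt\Lambda}\,\delta^{-N'/4\theta}
\end{equation}
for finite families $\G$ with the following two properties.
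\begin{enumerate}
\item[(G1)] All midpoints lie within distance $\tau_{\sqrt\Lambda}(1/2)^{1/2}$ of one point $z_0$.
\item[(G2)] The sets $B(\gamma_0,\delta\sqrt\Lambda)\times B(\gamma_1,\delta\sqrt\Lambda)$, for $\gamma\in\G$, are pairwise disjoint.
\end{enumerate}
Indeed, by (F1), a ball of radius $\delta^{(1+\theta)/2}$ is covered by $e^{C\sqrt\Lambda}$ balls as in (G1). For each of these choose a maximal subfamily satisfying (G2). The balls of radius $2\delta\sqrt\Lambda$ about its endpoint pairs cover the endpoint pairs in question, and each is covered by $C\Lambda^N$ balls of radius $\delta$.

Fix such a finite family. To $\gamma\in\G$ attach the probability measures
$$\mu_r:=p_{\tau(r)}(\gamma_r,\cdot)\,\mm .$$
We first choose one potential for the whole family.

\begin{lemma}\label{potential}
There is a Lipschitz function $f:[\delta,1/2]\times X\to\R$, with each $f_r$ constant outside a fixed compact set, such that for every $\gamma\in\G$, of speed $V$, and every $s$:
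\begin{enumerate}
\item[(i)] $f_r(\gamma_r)-V^2r/2$ does not depend on $r$;
\item[(ii)] $Z(r,\tau):=\dfrac r\tau\big(P_\tau f_r(\gamma_r)-f_r(\gamma_r)\big)$ satisfies $|Z|\le C$ for $0<\tau\le1$;
\item[(iii)] $\displaystyle\int_\delta^{1/2}\frac r{\tau(r)}\int\Big(\partial_rf+\frac12|\nabla f|^2\Big)d\mu_r\,dr\le-\frac{N-N'}4\Lambda+C$.
\end{enumerate}
\end{lemma}

We use $f$ as the drift in the equation
\begin{equation}\label{pde}
\partial_rw=D\,\Delta w-\langle\nabla f,\nabla w\rangle,\qquad \delta<r<1/2,
\end{equation}
which depends on $s$ but not on $\gamma$.

\begin{lemma}\label{solve}
For each $w_\delta\in L^2(\mm)$, equation (\ref{pde}) has a unique weak solution, and it depends linearly on $w_\delta$. If $0\le w_\delta\le1$, then $0\le w_r\le1$ for all $r$.
\end{lemma}

The main estimate says that a solution cannot decay too fast along any geodesic of the family.

\begin{lemma}\label{harnack}
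For each $\gamma\in\G$ there is a continuous function $e_\gamma$ on $[0,\sqrt\Lambda]$, with $\big|\int_0^{\sqrt\Lambda}e_\gamma\,ds\big|\le C\Lambda$, such that
$$\int\log(w_{1/2}+\varepsilon)\,d\mu_{1/2}\ge\int\log(w_\delta+\varepsilon)\,d\mu_\delta-\frac{N'}{8\theta}\Lambda+e_\gamma(s)-C$$
for every $s$, every $\varepsilon>0$ and every solution of (\ref{pde}) with $0\le w\le1$.
\end{lemma}

Put $\kappa=N'/4\theta$ and $\varepsilon=\delta^{\kappa+1}$. Let $w^\gamma$ be the value at $r=1/2$ of the solution whose initial datum is the indicator of $B(\gamma_0,\delta\sqrt\Lambda)$. By (F3) and (\ref{tau}) we have $\int\dd(\gamma_0,\cdot)^2d\mu_\delta\le C\delta^2$, so $\mu_\delta$ gives mass at most $C/\Lambda$ to the complement of that ball. The first term on the right in Lemma \ref{harnack} is therefore at least $(C/\Lambda)\log\varepsilon\ge-C$.

Apply the same construction to the reversed geodesics, which form a family of the same kind. This gives functions $\tilde w^\gamma$ and $\tilde e_\gamma$, and the measure $\mu_{1/2}$ is unchanged. Add the two inequalities and use Jensen's inequality, then (G1) and (F2):
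\begin{equation}\label{pair}
C^{-1}\delta^\kappa e^{e_\gamma(s)+\tilde e_\gamma(s)}\le\int(w^\gamma+\varepsilon)(\tilde w^\gamma+\varepsilon)\,d\mu_{1/2}
\le3\varepsilon+C\int w^\gamma\tilde w^\gamma\,p_{2\tau(1/2)}(z_0,\cdot)\,d\mm .
\end{equation}

We claim that $\sum_\gamma w^\gamma\tilde w^\gamma\le1$. Let $S,\tilde S$ be the two solution operators. Let $\{E_i\}$ be the finite partition of $\bigcup_\gamma B(\gamma_0,\delta\sqrt\Lambda)$ generated by these balls, and define $\{\tilde E_j\}$ likewise at the other end. By (G2), each $E_i\times\tilde E_j$ lies in at most one of the products of balls. Lemma \ref{solve} then gives
$$\sum_\gamma w^\gamma\tilde w^\gamma\le\Big(\sum_iS1_{E_i}\Big)\Big(\sum_j\tilde S1_{\tilde E_j}\Big)\le1 .$$

Summing (\ref{pair}) over $\gamma$, we obtain for every $s$
$$C^{-1}\delta^\kappa\sum_\gamma e^{e_\gamma(s)+\tilde e_\gamma(s)}\le3\varepsilon\,\#\G+C .$$
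Average over $s\in[0,\sqrt\Lambda]$. By Jensen's inequality, each exponential has average at least $e^{-C\sqrt\Lambda}$. Hence
$$\big(C^{-1}e^{-C\sqrt\Lambda}-3\delta\big)\,\delta^\kappa\,\#\G\le C,$$
which gives (\ref{goal}) for small $\delta$.
\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma \ref{mid}]
We may assume $\rho<\ell/4$. Take finitely many geodesics of the family whose midpoints $z_i$ are more than $2\rho$ apart. Let $x_i$ be their initial points and put $g=\min_i\dd(x_i,\cdot)$. Since $u(z_i)-u(x_j)=\ell/2$ for all $i,j$, we have $g(z_i)=\ell/2$.

Assign each point of $X$ to the nearest $x_i$ of least index. The resulting cell contains every geodesic from $x_i$ to one of its points. Apply the contraction estimate in (F1) in each cell, with $t=(\ell-2\rho)/(\ell+2\rho)$. This gives
$$\mm\{g\le\ell/2-\rho\}\ge(1-C\rho)\,\mm\{g\le\ell/2+\rho\}.$$
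The disjoint open balls $B(z_i,\rho)$ therefore have total measure at most $C\rho\,\mm(B(o,3R))$. Each has measure at least $C^{-1}\rho^N\mm(B(o,3R))$, so there are at most $C\rho^{1-N}$ of them.
\end{proof}

For the remaining proofs we need to differentiate $\mu_r$. By (F2), its density is a Lipschitz curve in $L^2(\mm)$, and so is differentiable at almost every $r$. At such an $r$, for all $h\in\mathcal A$ simultaneously,
\begin{equation}\label{AB}
\frac d{dr}\int h\,d\mu_r=A(h)+\tau'B(h),\qquad
A(h):=\frac d{dt}\Big|_{t=r}P_{\tau(r)}h(\gamma_t),\quad B(h):=(\partial_\tau P_\tau h)(\gamma_r)\Big|_{\tau=\tau(r)} .
\end{equation}
The derivative defining $A$ exists because $\partial_\tau P_\tau h$ is jointly continuous. Both $A$ and $B$ are linear, and $|A(h)|\le V\lip P_\tau h(\gamma_r)$. By (\ref{BL}) and the inequalities of Cauchy--Schwarz and Young,
\begin{equation}\label{young}
A(h)+\frac\tau rB(h)\le\frac12\int|\nabla h|^2d\mu_r+\frac{e^{2|K|\tau}}2\Big(V^2+\frac{N\tau}{2r^2}\Big)
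\le\frac12\int|\nabla h|^2d\mu_r+\frac{V^2}2+\frac{N\tau}{4r^2}+C\tau .
\end{equation}
The last step uses $V\le2R$ and $\tau\le r^2$.

\begin{proof}[Proof of Lemma \ref{potential}]
\emph{Level families.} Replace $u$ by $\max\{0,\min\{u,3R-\dd(o,\cdot)\}\}$. This has compact support and the same values on the geodesics. Set
$$q_r:=u-\ell r,\qquad f_r:=\ell q_r+\frac{\ell^2r}2+\frac{q_r^2}{4r}.$$
Here $V=\ell$ and $q_r(\gamma_r)=0$, so (i) holds. As $u$ is $1$-Lipschitz,
$$q_r\le\dd(\gamma_0,\cdot)-\ell r\le\frac{\dd(\gamma_0,\cdot)^2-\ell^2r^2}{2\ell r},\qquad
-q_r\le\frac{\dd(\gamma_1,\cdot)^2-\ell^2(1-r)^2}{2\ell(1-r)},\qquad |q_r|\le\dd(\gamma_r,\cdot).$$
These inequalities and (F3) give (ii).

For (iii), we use $|\nabla u|\le1$ to get
$$\partial_rf+\frac12|\nabla f|^2\le-\frac{\ell^2}2-\frac{\ell q_r}{2r}-\frac{q_r^2}{4r^2}+\frac12\Big(\ell+\frac{q_r}{2r}\Big)^2=-\frac{q_r^2}{8r^2}.$$
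Let $y(r)=\int q_r\,d\mu_r$. Then $|y|\le C\sqrt\tau$ by (F3), and $y'=A(u)+\tau'B(u)-\ell$. By (\ref{BL}) we have $|A(u)|\le C$ and $|\tau'B(u)|\le C\sqrt\tau/r$. Using (\ref{RP}) and $t^2\ge2t-1$,
$$\frac1{2\tau}\int q_r^2\,d\mu_r\ge e^{-2|K|\tau}\Big(\frac{A(u)}\ell\Big)^2\ge1+\frac{2y'}\ell-C\frac{\sqrt\tau}r .$$
So the left side of (iii) is at most
$$-\int_\delta^{1/2}\Big(1+\frac{2y'}\ell-C\frac{\sqrt\tau}r\Big)\frac{dr}{4r}.$$
By (\ref{tau}), $\int_\delta^{1/2}\sqrt\tau\,r^{-2}dr\le C$. An integration by parts then gives $|\int_\delta^{1/2} y'r^{-1}dr|\le C$. The expression above is thus at most $-\Lambda/4+C$.

\emph{Monotone families.} By cyclical monotonicity there are functions $a$ and $b$, on the finite sets of initial and final points, with $a(x)+b(y)\le\dd(x,y)^2/2$ and equality on $\End(\G)$. Fix a constant $M\ge\max\{|a|,|b|\}$. For $0<r<1$ put
$$f_r:=\min\Big\{M,\ \min_x\Big(\frac{\dd(x,\cdot)^2}{2r}-a(x)\Big)\Big\},\qquad
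g_r:=\min\Big\{M,\ \min_y\Big(\frac{\dd(y,\cdot)^2}{2(1-r)}-b(y)\Big)\Big\}.$$
Each of the finitely many functions defining $f$ satisfies $\partial_rf+\frac12|\nabla f|^2\le0$. By locality $f$ does too, almost everywhere, which is (iii).

The triangle inequality gives $f_r+g_r\ge0$. Also
$$f_r\le\frac{\dd(\gamma_0,\cdot)^2}{2r}-a(\gamma_0),\qquad g_r\le\frac{\dd(\gamma_1,\cdot)^2}{2(1-r)}-b(\gamma_1).$$
The right sides sum to zero at $\gamma_r$, so both inequalities are equalities there. This gives (i). Applying (F3) to them, and using $f_r\ge-g_r$, gives (ii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{solve}]
On $[\delta,1/2]$ the coefficient $D$ is bounded above and away from zero, and $|\nabla f|$ is bounded. Lions' theorem \cite[Chapter 3]{LM} gives a unique solution with $w\in L^2_rW^{1,2}\cap C_rL^2$ and $\partial_rw\in L^2_r(W^{1,2})^*$. Let $v$ be $w^-$ or $(w-1)^+$. Testing the equation with $v$ gives
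$$\frac12\frac d{dr}\|v\|_2^2\le-D\|\nabla v\|_2^2+\|\nabla f\|_\infty\|v\|_2\|\nabla v\|_2\le\frac{\|\nabla f\|_\infty^2}{4D}\|v\|_2^2 .$$
By Gronwall's lemma, $v$ vanishes if it does initially.
\end{proof}

\begin{proof}[Proof of Lemma \ref{harnack}]
Let $h_r=\log(w_r+\varepsilon)$, which lies in $\mathcal A$ for almost every $r$. Put $J(r)=\int h_r\,d\mu_r$ and $F(r)=\int f_r\,d\mu_r$. The usual chain rule for weak solutions, obtained by mollifying $w$ in $r$, shows that $J$ is absolutely continuous with
$$J'=A(h_r)+\tau'B(h_r)+\Big\langle\partial_rw,\frac{p_{\tau}(\gamma_r,\cdot)}{w_r+\varepsilon}\Big\rangle .$$
Insert (\ref{pde}). Since $-\int\langle\nabla h_r,\nabla p_\tau(\gamma_r,\cdot)\rangle\,d\mm=B(h_r)$ and $\tau'+D=\tau/r$, we get
$$J'=A(h_r)+\frac\tau rB(h_r)+\int\big(D|\nabla h_r|^2-\langle\nabla f_r,\nabla h_r\rangle\big)\,d\mu_r .$$
Now apply (\ref{young}) to the function $f_r-2Dh_r$. The terms containing $h_r$ combine to $2DJ'$, and we obtain
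$$2DJ'\ge A(f_r)+\frac\tau rB(f_r)-\frac12\int|\nabla f_r|^2d\mu_r-\frac{V^2}2-\frac{N\tau}{4r^2}-C\tau .$$
Since $F'=A(f_r)+\tau'B(f_r)+\int\partial_rf\,d\mu_r$, this reads
\begin{equation}\label{Jprime}
2DJ'\ge\Big(F'-\frac{V^2}2+DB(f_r)\Big)-\int\Big(\partial_rf+\frac12|\nabla f|^2\Big)d\mu_r-\frac{N\tau}{4r^2}-C\tau .
\end{equation}

Write $\bar Z(r)=Z(r,\tau(r))$. We have $F=f_r(\gamma_r)+\bar Z\tau/r$ and $(\tau/r)'=-\theta\tau/r^2$. By Lemma \ref{potential}(i),
$$F'-\frac{V^2}2=\frac\tau r\Big(\bar Z'-\frac\theta r\bar Z\Big),\qquad DB(f_r)=\frac\tau r\cdot\frac\theta r\big(\bar Z+\tau\partial_\tau Z\big).$$
Dividing (\ref{Jprime}) by $2D=2\theta\tau/r$ therefore gives
$$J'\ge\frac{\bar Z'}{2\theta}+\frac{\tau\partial_\tau Z}{2r}-\frac r{2\theta\tau}\int\Big(\partial_rf+\frac12|\nabla f|^2\Big)d\mu_r-\frac N{8\theta r}-Cr .$$
Integrate over $[\delta,1/2]$ and use (ii) and (iii) of Lemma \ref{potential}. This proves the stated inequality with
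$$e_\gamma(s):=\int_\delta^{1/2}(\tau\partial_\tau Z)(r,\tau_s(r))\,\frac{dr}{2r},$$
which is continuous by (F2). Finally $(\tau\partial_\tau Z)(r,\tau_s(r))=-\partial_s[Z(r,\tau_s(r))]$. Since $|Z|\le C$, integrating first in $s$ gives $|\int e_\gamma\,ds|\le C\Lambda$.
\end{proof}

\section{Sharpness of Theorems \ref{support} and \ref{endpoints}}

\begin{theorem}\label{sharp}
Let $k\ge2$ be even, $N\ge k+3$, $K<0$ and $\varepsilon>0$. There are a compact $\RCD(K,N)$ space and a level family $\G$ in it such that $\Mid(\G)$ lies in a flat $k$-dimensional torus and
$$\dim_H\End(\G)>\frac k2+\sqrt{\frac{k(N-1)}2}-\varepsilon .$$
Moreover, $\End(\G)$ is the support of a plan which, for every $1\le p<\infty$, is the unique $\mathcal W_p$-optimal plan between its marginals.
\end{theorem}

For $N\ge5$, take $k$ even with $N-5<k\le N-3$. Then (\ref{formula}) exceeds $\sigma(N-5)>\sigma(N-1)-5$. This is the lower bound in (\ref{headline}), which is trivial for $N<5$. The choice $k=18$, $N=21$ gives $9+\sqrt{180}>22.4$.

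The space will be the completion of a smooth weighted metric on $(0,3)\times\mathbb T^k$. We first build a gradient flow on $\mathbb T^k$, and then a metric in which its trajectories are geodesics. The time $\lambda$ of the flow corresponds to distance $r=e^{-\lambda}$ from an end. Write $k=2j$, $z=(x,y)\in\R^j\times\R^j$ and $I=[0,1]^j$. Matrix norms are Hilbert--Schmidt norms. In this section $\nabla$ and $\Delta$ are the Euclidean operators in $z$, and constants may depend on all parameters chosen earlier.

\begin{proof}
\textbf{Step 1: Exponents.} Put
$$c=N-1-k\ge2,\qquad \omega_*=\sqrt{\frac{N-1}{2k}},\qquad b_*=\frac12\max\{1,\omega_*\}.$$
Then
$$b_*<\omega_*\le2b_*,\qquad kb_*^2<j\omega_*^2=\frac{N-1}4,\qquad \frac c2\ge1+k\Big(b_*-\frac12\Big).$$
For the last inequality when $\omega_*>1$, note that $c/2-k(b_*-\frac12)=k(\omega_*^2-\omega_*/2)\ge k/2$.

The quantity $\Theta:=\beta-\beta^2/c+k/4$ equals $(N-1)/4$ at $\beta=c/2$. Fix a rational $\omega\in(b_*,\omega_*)$, as close to $\omega_*$ as we like. Choose $\beta>c/2$ close to $c/2$, and then a rational $b\in(b_*,\omega)$ close to $b_*$. With $a:=\omega-b$ and $\alpha:=b-\frac12$, we can arrange
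\begin{equation}\label{exponents}
0<a<b,\qquad\alpha>0,\qquad\max\{j\omega^2,kb^2\}<\Theta,\qquad\beta>1+k\alpha .
\end{equation}
Below, $m$ and $m_0$ are multiples of a common denominator of $a$, $b$ and $\frac12$.

\medskip\noindent\textbf{Step 2: A horseshoe.} A \emph{move} of duration $T$ is a function $\varphi\in C_c^\infty((0,T)\times\R^k)$ such that
\begin{equation}\label{move}
\mathcal R\varphi:=(\partial_\lambda+\nabla\varphi\cdot\nabla)\Delta\varphi+|\nabla^2\varphi+b\,\mathrm{Id}|^2<\Theta
\end{equation}
everywhere. Its \emph{map} is the time-$T$ flow of $dz/d\lambda=\nabla\varphi$. The zero function is a move, by (\ref{exponents}). Moves can be concatenated, translated, and added if their supports are disjoint. They can also be rescaled by $\varphi\mapsto\rho^2\varphi(\lambda,z/\rho)$, which does not change the duration.

\begin{lemma}\label{horseshoe}
There are positive integers $h_0,m_0$ with the following property. For every large $m$ there is a move $\varphi$ of duration $T=(m+m_0)\log2$ whose map $F$ satisfies
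\begin{equation}\label{F}
F(x,y)=(2^{am}x-v,\ 2^{-bm}y+v)
\end{equation}
whenever $v\in W:=2^{h_0}\Z^j\cap[0,2^{am})^j$ and $(2^{am}x-v,\,2^{-bm}y)\in[-1,2]^k$.
\end{lemma}

Fix such $m$ and $\varphi$, and extend $\varphi$ periodically in $\lambda$. Let $Q=I\times2^{am}I$. Since $a<b$, the map $F$ sends each strip $2^{-am}(v+I)\times2^{am}I$, for $v\in W$, affinely into $Q$.

We also prepare a correction to the curvature. For a function $\Phi(\lambda,z)$ write $H=\nabla^2\Phi+\alpha\,\mathrm{Id}$ and
$$\mathcal T\Phi:=(\beta-1-\tr H)H-(\partial_\lambda+\nabla\Phi\cdot\nabla)H .$$
The symmetric matrix $\mathcal T\varphi$ is bounded. Outside the support of $\varphi$ it equals $c_0\,\mathrm{Id}$, where $c_0=\alpha(\beta-1-k\alpha)>0$.

Choose a smooth, radial, compactly supported function of integral zero on $\R^k$ which is at least $\sup|\mathcal T\varphi|+c_0$ on the spatial support of $\varphi$, and at least $-c_0/2$ everywhere. By Newton's theorem it equals $-\Delta\psi_0$ for some $\psi_0\in C_c^\infty(\R^k)$. Let $\zeta(\lambda)\in[0,1]$ be smooth and $T$-periodic, equal to $0$ near $T\Z$ and to $1$ on the time support of $\varphi$. Then $\psi:=\zeta\psi_0$ satisfies
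\begin{equation}\label{transverse}
\mathcal T\varphi-(\Delta\psi)\,\mathrm{Id}\ge\tfrac12c_0\,\mathrm{Id}.
\end{equation}
Let $B$ be a closed ball about $0$, of radius $R_0$, which contains $2Q$ and the spatial supports of $\varphi$ and $\psi$ in its interior. Fix an integer $h_1$ with $2^{h_1}>2R_0$.

\medskip\noindent\textbf{Step 3: Iteration.} For a large integer $n$ put
$$L=(1+\alpha)(m+m_0)n,\qquad L_x=L+amn,\qquad L_y=L-bmn .$$
Then $2^{-L}=e^{-(1+\alpha)nT}$, $L_x\ge mn$ and $L_y\ge mn/2$. We take $n$ so large that $L_y>h_1$.

For $v_1,\dots,v_n\in W$, $\xi\in2^{h_1}\Z^j\cap[0,2^L)^j$ and $\xi'\in2^{h_1}\Z^j\cap[0,2^{L_y})^j$, consider the box
$$P=o_P+\big(2^{-L_x}I\times2^{am-L_y}I\big),\qquad o_P=\Big(\sum_{l=1}^n2^{-aml}v_l+2^{-L_x}\xi,\ \ 2^{am-L_y}\xi'\Big).$$
Under iteration of $F$, the points of $P$ visit the strips $v_1,\dots,v_n$ in turn. So $F^n$ is affine on $P$, with linear part $M=\diag(2^{amn}\mathrm{Id},2^{-bmn}\mathrm{Id})$. Hence $F^n(P)=z_P+2^{-L}Q$, where $z_P=F^n(o_P)\in Q$.

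Let $B_P=z_P+2^{-L}B$, which is contained in $B$. If $o_P$ is displaced by a vector in $M^{-1}(2^{-L}B)$, then throughout the $n$ steps the displacement has length at most $2^{-L_y}R_0<1$. So (\ref{F}) still applies at each step, and
\begin{equation}\label{affine}
F^{-n}(z)=o_P+M^{-1}(z-z_P)\qquad\text{for }z\in B_P .
\end{equation}
The points $o_P$ are distinct elements of $2^{h_1-L_x}\Z^j\times2^{h_1-L_y}\Z^j$. Since $2^{h_1}>2R_0$, the sets $F^{-n}(B_P)$ are disjoint. Hence the balls $B_P$ are disjoint.

Regard $B$ as a subset of $\mathbb T^k=\R^k/4R_0\Z^k$, and call it the ball of generation $0$. A ball $z_*+2^{-iL}B$ of generation $i$ contains the balls $z_*+2^{-iL}B_P$ of generation $i+1$. Distinct balls of generation $i$ are at least $C^{-1}2^{-iL}$ apart. For $\lambda\in[inT,(i+1)nT]$ define
$$(\Phi,\Psi)(\lambda,z):=2^{-2iL}(\varphi,\psi)\big(\lambda,2^{iL}(z-z_*)\big)$$
on each ball of generation $i$, and $\Phi=\Psi=0$ elsewhere. These functions are smooth on $[0,\infty)\times\mathbb T^k$, vanish near the times $inT$, and satisfy (\ref{move}) and (\ref{transverse}).

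After time $inT$, a trajectory of $\nabla\Phi$ either stays in one ball of generation $i$ or rests outside all of them. So the trajectory starting at $z$ has a limit $z_\infty\in\mathbb T^k$.

The map $z\mapsto2^L(F^n(z)-z_P)$ from $P$ onto $Q$ shifts the binary digits of $x$ by $L_x$ places, and those of $2^{-am}y$ by $L_y$ places. A point of $Q$ lies in some $P$ as soon as, in each coordinate, $nh_0+h_1$ prescribed digits among the first $L_x$ of $x$ vanish, and $h_1$ prescribed digits among the first $L_y$ of $2^{-am}y$ vanish. Repeat these prescriptions periodically. Let $\mathcal S$ be the set of positive digit positions at which neither $x$ nor $y$ is restricted, and put
$$E:=\Big\{\sum_{l\in\mathcal S}2^{-l}\epsilon_l:\ \epsilon_l\in\{0,1\}^k\Big\}\subset Q .$$
The set $\mathcal S$ is periodic, so $E$ is self-similar and its dimension is $k$ times the density of $\mathcal S$. Thus
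\begin{equation}\label{dimE}
\dim_HE\ge k\Big(1-\frac{nh_0+h_1}{L_x}-\frac{h_1}{L_y}\Big)\ge k\Big(1-\frac{h_0}m-\frac{3h_1}{mn}\Big).
\end{equation}
Note that $E$ is invariant under exchanging $x$ and $y$.

A trajectory from $z=(x,y)\in E$ lies at time $inT$ in a ball of generation $i$, and that ball determines the first $iL_x$ digits of $x$. By the separation of the balls,
\begin{equation}\label{holder}
|x-x'|\le C|z_\infty-z'_\infty|^{L_x/L}\qquad\text{for }z,z'\in E .
\end{equation}
We also have
\begin{equation}\label{inj}
z\in E,\quad z'\in\mathbb T^k,\quad z_\infty=z'_\infty\quad\Longrightarrow\quad z=z'.
\end{equation}
Indeed, the two trajectories must lie in the same ball of generation $i$ at time $inT$, for every $i$. Applying (\ref{affine}) $i$ times gives $|z-z'|\le2R_02^{-iL_y}$, which tends to zero.

\medskip\noindent\textbf{Step 4: The metric.} On $(0,1]\times\mathbb T^k$, with $\lambda=-\log r$ and $\chi=r^{-2-2\alpha}\Psi$, define
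$$g=dr^2+\eta^2r^{-2\alpha}e^{2\eta^2\chi}\Big|dz+\frac{\nabla\Phi}r\,dr\Big|^2,\qquad U=-\beta\log r+(k-2)\eta^2\chi ,$$
where $\eta>0$ is small. This is the lapse and shift form familiar from general relativity. The gradient of $r$ is the unit field $\mathbf n=\partial_r-r^{-1}\nabla\Phi\cdot\nabla$. Its integral curves are the trajectories of Step 3, whatever the value of $\eta$.

\begin{lemma}\label{ricci}
For small $\eta$, the tensor $\Ric_N:=\Ric_g+\Hess U-c^{-1}dU\otimes dU$ is nonnegative.
\end{lemma}

On $(0,3)\times\mathbb T^k$, with first coordinate $t$, use $(g,U)$ with $r=t$ for $t\le1$. For $t\ge2$ use $(g,U)$ with $r=3-t$ and with $x,y$ exchanged. Near $t=1$ and $t=2$ these are warped products over the flat torus, with weights depending only on $t$. Join them smoothly over $[1,2]$ by a metric and weight of the same kind. The middle piece is compact, so $\Ric_N\ge K_0$ everywhere for some $K_0<0$. Let $X$ be the metric completion, with the finite measure $e^{-U}\mathrm{vol}_g$.

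Let $r_i=e^{-inT}$ and $X_i=\{r_i\le t\le3-r_i\}$. Near $\partial X_i$ the metric is $dr^2+\eta^2r^{-2\alpha}|dz|^2$, and its warping factor increases outwards. So $X_i$ is a compact weighted manifold with convex boundary and $\Ric_N\ge K_0$. It is therefore an $\RCD(K_0,N)$ space in its intrinsic distance \cite{Han}.

For $l\le i$, every point of $X_i$ or of $X$ is within distance $r_l$ of $X_l$, along a trajectory. In particular $X$ is compact. On $X_l$, the intrinsic distances of $X_i$ decrease to that of $X$ as $i\to\infty$, uniformly by Dini's theorem. So $X_i\to X$ in the measured Gromov--Hausdorff sense, and $X$ is $\RCD(K_0,N)$ by stability \cite{Sturm,EKS}. At the end we multiply the distance by a large constant to replace $K_0$ by $K$.

\medskip\noindent\textbf{Step 5: The plan.} The function $t$ extends to a $1$-Lipschitz function on $X$. For $z\in\mathbb T^k$, its gradient line through $(3/2,z)$ extends to a geodesic $\gamma^z$ of length $3$ from $\{t=0\}$ to $\{t=3\}$. It depends continuously on $z$. Every geodesic of length $3$ between these two sets is of this form, because $t$ must increase along it at unit rate. Let $\G=\{\gamma^z:z\in E\}$. This is a level family, and its midpoints lie in the flat torus $\{t=3/2\}$.

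Since $2^{-L}=e^{-(1+\alpha)nT}$, the functions $\chi$ and $r^{-1-\alpha}|\nabla\Phi|$ are bounded. So $|dz|\le Cr^\alpha$ on $g$-unit vectors, and the coordinate $z$ extends continuously to $X$. A curve of length $\rho<1$ starting in $\{t=0\}$ stays in $\{r\le\rho\}$, so it changes $z$ by at most $C\rho^{1+\alpha}$. Combining this with (\ref{holder}), we get for $z,z'\in E$
$$|x-x'|\le C\,\dd(\gamma^z_0,\gamma^{z'}_0)^{\varkappa},\qquad \varkappa:=\frac{(1+\alpha)L_x}L=1+\alpha+\frac{am}{m+m_0}.$$
The other end gives $|y-y'|\le C\,\dd(\gamma^z_1,\gamma^{z'}_1)^\varkappa$. So $E$ is the image of $\End(\G)$ under a $\varkappa$-H\"older map, and (\ref{dimE}) yields
$$\dim_H\End(\G)\ge k\Big(1-\frac{h_0}m-\frac{3h_1}{mn}\Big)\Big(1+\alpha+\frac{am}{m+m_0}\Big).$$
The integers $h_0,m_0$ do not depend on $m$, and $h_1$ does not depend on $n$. Taking first $m$ and then $n$ large brings the right side arbitrarily close to $k(1+\alpha+a)=k(\frac12+\omega)$. As $\omega\uparrow\omega_*$ this tends to (\ref{formula}).

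Finally, let $\pi$ be a probability measure whose support is the compact set $\End(\G)$. Every plan with the same marginals moves each point by at least $3$, and $\pi$ moves each point by exactly $3$. So $\pi$ is $\mathcal W_p$-optimal. Any optimal plan is concentrated on pairs $(\gamma^{z'}_0,\gamma^{z'}_1)$ with $\gamma^{z'}_0=\gamma^z_0$ for some $z\in E$. By (\ref{inj}) this forces $z'=z$. So every optimal plan is concentrated on the graph of the map $\gamma_0^z\mapsto\gamma_1^z$, and equals $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{horseshoe}]
We concatenate a stretch and two rotations.

\emph{The stretch.} Let $G=\diag(a\,\mathrm{Id},-b\,\mathrm{Id})$ and
$$\varphi_1(\lambda,z)=\tfrac12\,\zeta_1(\lambda)\,\zeta_2(z)\,\langle Gz,z\rangle ,$$
where $\zeta_1,\zeta_2$ are smooth, compactly supported and take values in $[0,1]$. Given $\epsilon>0$, we require $|\zeta_1'|\le\epsilon$ and $|z|^l|\nabla^l\zeta_2|\le\epsilon$ for $l=1,2,3$. We can take $\int\zeta_1=m\log2$, with $\zeta_1$ supported in an interval of length $m\log2+O(1/\epsilon)$. Taking $\zeta_2$ to be a slowly varying function of $\log|z|$, we can make it equal to $1$ on any prescribed ball.

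With constants depending only on $G$,
$$\nabla^2\varphi_1=\zeta_1\zeta_2G+O(\epsilon),\qquad|\partial_\lambda\Delta\varphi_1|+|\nabla\varphi_1|\,|\nabla\Delta\varphi_1|=O(\epsilon).$$
Since $|G+b\,\mathrm{Id}|^2=j\omega^2$, convexity gives $\mathcal R\varphi_1\le\max\{j\omega^2,kb^2\}+O(\epsilon)$. By (\ref{exponents}), $\varphi_1$ is a move for some $\epsilon$ independent of $m$. Its map is $(x,y)\mapsto(2^{am}x,2^{-bm}y)$ on as large a ball as we wish.

\emph{The rotations.} Let $O(x,y)=(-y,x)$. The symmetric matrices generate $\mathfrak{gl}_k$ as a Lie algebra, so $O$ and $O^{-1}$ are finite products of exponentials of symmetric matrices. Run the corresponding quadratic potentials one after another, cut off far from the origin. This gives compactly supported potentials whose maps equal $O$ and $O^{-1}$ on $B(0,3\sqrt k)$.

Replacing such a potential $\varphi_2$ by $\epsilon\varphi_2(\epsilon\lambda,z)$ keeps its map and makes $\mathcal R=kb^2+O(\epsilon)$. So both maps are realized by moves, which do not depend on $m$. Choose $h_0$ so that these moves are supported in $B(0,2^{h_0-1})$.

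Now perform the stretch. Then apply $O^{-1}$ simultaneously about all the points $(v,0)$ with $v\in W$; the supports are disjoint. Finally apply $O$ about the origin, rescaled to act on a sufficiently large ball. For $z\in[-1,2]^k$ the two rotations act by
$$(v,0)+z\ \mapsto\ (v,0)+O^{-1}z\ \mapsto\ (0,v)+z ,$$
which gives (\ref{F}). The total duration exceeds $m\log2$ by a bounded amount. Adding idle time makes it exactly $(m+m_0)\log2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ricci}]
First consider the compact region $e^{-nT}\le r\le1$. The error terms below are uniform there as $\eta\to0$.

The level sets of $r$ carry the metric $h=\eta^2r^{-2\alpha}e^{2\eta^2\chi}|dz|^2$. With $H=\nabla^2\Phi+\alpha\,\mathrm{Id}$, their shape operator is
$$S=-\frac Hr+\eta^2(\mathbf n\chi)\,\mathrm{Id}.$$
For $Y$ tangent to a level set, the Riccati, Codazzi and Gauss equations give
\begin{align*}
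\Ric(\mathbf n,\mathbf n)&=-\mathbf n(\tr S)-|S|^2,\\
\Ric(\mathbf n,Y)&=(\operatorname{div}_hS-d\tr S)(Y),\\
\Ric(Y,Y)&=\Ric_h(Y,Y)-h\big((\mathcal L_{\mathbf n}S+(\tr S)S)Y,Y\big).
\end{align*}
The matrix $S$ commutes with $\nabla^2\Phi$, so its Lie derivative is its entrywise derivative along $\mathbf n=-r^{-1}(\partial_\lambda+\nabla\Phi\cdot\nabla)$. Thus
$$r^2\mathcal L_{\mathbf n}S=(\partial_\lambda+\nabla\Phi\cdot\nabla)H+H+O(\eta^2).$$
We use the orthonormal frame $Y_l=\eta^{-1}r^\alpha e^{-\eta^2\chi}\partial_{z_l}$ on the level sets.

\emph{Normal component.} We have $\mathbf nU=-\beta/r+O(\eta^2)$ and $\Hess U(\mathbf n,\mathbf n)=\beta/r^2+O(\eta^2)$. Also $\tr H+|H|^2=|\nabla^2\Phi+b\,\mathrm{Id}|^2-k/4$. Hence
$$r^2\Ric_N(\mathbf n,\mathbf n)=\Theta-\mathcal R\Phi+O(\eta^2).$$

\emph{Mixed components.} Since $H$ is a Hessian plus a constant, its Euclidean divergence equals $d\tr H$. The Christoffel symbols of $h$ in the coordinates $z$ are $O(\eta^2)$. So $\operatorname{div}_hS-d\tr S$ has coefficients $O(\eta^2)$, and its value on $Y_l$ is $O(\eta)$. Likewise $Y_lU=O(\eta)$ and $\Hess U(\mathbf n,Y_l)=Y_l(\mathbf nU)-(SY_l)U=O(\eta)$. Hence $\Ric_N(\mathbf n,Y_l)=O(\eta)$.

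\emph{Tangential components.} In the frame $Y_l$, the formula for a conformal change gives
$$r^2\Ric_h=-(k-2)\nabla^2\Psi-(\Delta\Psi)\,\mathrm{Id}+O(\eta^2).$$
On the level sets $\Hess U=\Hess_hU+(\mathbf nU)\,h(S\cdot,\cdot)$, so
$$r^2\Hess U=(k-2)\nabla^2\Psi+\beta H+O(\eta^2).$$
The two Hessians of $\Psi$ cancel, and the tangential block of $r^2\Ric_N$ is
$$\mathcal T\Phi-(\Delta\Psi)\,\mathrm{Id}+O(\eta^2).$$

By (\ref{move}), (\ref{transverse}) and compactness, $\Ric_N$ is positive on this region for small $\eta$.

The same $\eta$ works for $r_{i+1}\le r\le r_i$, where $r_i=e^{-inT}$. Over a ball of generation $i$, substitute $r=r_ir'$ and $z=z_*+2^{-iL}z'$. Since $2^{-iL}=r_i^{1+\alpha}$, this turns $g$ into $r_i^2$ times the metric over $B$ just considered, and changes $U$ by a constant. Outside these balls $\Phi=\Psi=0$. There the formulas above hold without error terms, and $\Ric_N$ is positive by (\ref{exponents}).
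\end{proof}

\section{Further Questions}

The examples use the weight in an essential way, and their regular part has dimension $k+1<N$. We do not know whether this is necessary.

\medskip\noindent\textbf{Question 1.} Suppose that $X$ is noncollapsed, that is, $\mm=\mathcal H^N$. Does every stretch set have Hausdorff dimension at most $N+1$?

\medskip
Theorem \ref{endpoints} is exact for even $k\le N-3$, but an additive gap remains in (\ref{headline}). Part of it comes from these restrictions on $k$. The rest comes from treating the $\delta^{-2}$ pairs of levels separately in the proof of Theorem \ref{support}.

\medskip\noindent\textbf{Question 2.} What is the exact value of $\mathcal D(N)$? For which $N$ does it equal $N+1$?

\end{document}
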